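\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Js}{J^{\mathrm{stat}}}
\newcommand{\Ires}{I_{\mathit{res}}}

\begin{document}
\title{A Polling Model with Dynamically Assigned Priority Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an exhaustively served queue of a polling system, with Poisson arrivals, nonpreemptive service, finite second moments and linear waiting costs. Each customer reveals his service time and cost rate on arrival, and is placed in one of $K$ first-come-first-served levels. Both this placement and the choice of the level to serve may depend on the entire history. For every load and every cost distribution we determine the minimal cost up to a factor $O(\chi K)$, where $\chi$ is the ratio of the mean to the median of the size-biased service time. In the ordinary $M/G/1$ queue it follows that the best dynamic policy gains at most a factor $O(\chi K)$ over $K$ levels with fixed thresholds, and at most $O(\chi)$ over $2K$ such levels. A gain of order $K$ does occur. In the limit of long intervisit times, by contrast, two dynamic levels come within a factor $5$ of the unrestricted optimum, and $K$ levels within a factor $1+O(\log K/K)$, whatever the load of the queue. No fixed number of static levels has a guarantee independent of the load.
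\end{abstract}

\section{Introduction}

In a polling system one server attends to several queues in turn. Boon, Adan and Boxma \cite{bab} analyse such a system when each queue has a finite number of priority levels. A customer receives his level on arrival, and each level is served First-Come-First-Served (FCFS). Their assignment is \emph{static}: the level depends only on the attributes of the customer. In their numerical example it is given by thresholds on the service time, and they ask how close $K$ levels come to shortest-job-first (SJF).

A system with $K$ FCFS waiting lines need not use them in this way. It can move the thresholds as the queue grows, give an emptied line to other customers, or alternate between lines. We call all such policies \emph{dynamic}. They are of practical interest because network switches offer only a few FCFS lines \cite{scully}, and several packet schedulers imitate a sorted queue by adapting the assignment to those lines \cite{sppifo,packs,liebeherr,sharma}. To know what $K$ levels are worth, one has to optimise over all dynamic policies. The state of that control problem consists of $K$ ordered lists of customers.

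We reduce this problem, for an exhaustively served queue, to an explicit minimisation over $K-1$ real numbers (Theorem~\ref{main}). The reduction loses a factor $O(\chi K)$. Here $\chi$ depends only on the shape of the service time distribution, and equals $1$ for constant service times. The factor does not depend on the load, the costs or the rest of the polling system. There are two main consequences.
\begin{itemize}
\item In the $M/G/1$ queue, state information has bounded value. It gains at most a factor $O(\chi K)$ over fixed thresholds, and the order $K$ is sharp. For fixed $K$ and a fixed service time distribution it therefore never changes the heavy-traffic growth rate.
\item In a polling system its value is unbounded. When the intervisit times are long enough, two levels with a moving threshold are within an absolute constant of the best order of service. Static levels may need to number of order $\log(1/(1-\rho))$ to achieve this, where $\rho$ is the load of the queue.
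\end{itemize}
These results concern orders of magnitude; the constant in our lower bound is large.

Static levels have a long history. Their mean waiting times are due to Cobham \cite{cobham}, to Kella and Yechiali \cite{kella} for vacation models, and to Wierman, Winands and Boxma \cite{wierman} for polling systems. Beja and Sid \cite{beja} characterise the best assignment that ignores the state of the queue. The effectiveness of a small number of classes is studied in \cite{chen,gurvich,liu,scully}, for rules based on the attributes of a job or on the service it has received. Xie, Grosof and Scully \cite{xie} solve a state-dependent assignment problem in heavy traffic, but there each FCFS line has its own server. We know of no earlier bound of the present kind for all dynamic uses of $K$ lines that share a server.

Section~\ref{static} introduces the notation and collects known facts. Section~\ref{dynamic} states the main results and constructs the policies. The lower bound is proved in Section~\ref{lower}, and Section~\ref{sharp} shows that its dependence on $K$ is optimal. We end with two examples.

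\section{The static priority model}\label{static}

\subsection{Notation}

We single out one queue $Q$ of a polling system and omit its index. It is served exhaustively and nonpreemptively. (Under gated service every customer waits at least a residual cycle, so the formulas of \cite{bab} show that FCFS is already within a factor $2$ of any other order.)

Customers arrive according to a Poisson process of rate $\lambda$ and carry i.i.d.\ pairs $(B,H)$ of positive random variables, which are known on arrival. The service time is $B$, and the cost per unit of waiting time is $HB$. We put
\[
\rho=\lambda E(B),\qquad \eps=1-\rho,\qquad R=\tfrac12\lambda E(B^2),\qquad \bar h=\lambda E(HB),
\]
and assume that $\eps>0$ and that $R$ and $\bar h$ are finite. The cost of a policy is $J=\lambda E(HBW)$, where $W$ is the steady-state waiting time. The choice $H=1/B$ gives $\lambda$ times the overall mean waiting time.

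A cycle is an intervisit period, of length $I$, followed by a visit. The queue is empty at both ends of a cycle. We assume that $I$ is independent of the arrivals at $Q$ from the start of that cycle onwards, that its distribution does not depend on the order of service in $Q$, and that $0<E(I^2)<\infty$. The first two assumptions hold, for example, when the other queues are gated or exhaustive. Given $I=x$, the mean cycle length is $x/\eps$. Let $I^*$ be the length-biased version of $I$, and put
\[
E(\Ires)=\tfrac12E(I^*),\qquad \bar R=R+\eps E(\Ires).
\]
The ordinary $M/G/1$ queue is included through the convention $I^*=0$.

It is convenient to replace $H$ by a quantile. The \emph{rank} $U\in(\eps,1)$ of a customer is one minus the load of the customers with a larger value of $H$, where ties are broken by independent uniform labels. Then
\begin{equation}\label{rank}
\lambda E(B;\,U\in\mathrm{d}u)=\mathrm{d}u,\qquad H=\eta(U),\qquad \bar h=\int_\eps^1\eta(u)\dd u,
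\end{equation}
for a nondecreasing function $\eta$.

Finally, let $m_B$ be a median of the size-biased service time. Thus the customers with $B\le m_B$, and also those with $B\ge m_B$, bring at least half of the work. We define
\[
\chi=\frac{E(B^2)}{m_BE(B)}\ \ge\ \frac12 .
\]
For exponential service times $\chi\approx1.19$.

\subsection{Mean waiting times}

A \emph{static} policy has thresholds $1=a_0\ge a_1\ge\dots\ge a_K=\eps$. Level $k$ receives the ranks in $(a_k,a_{k-1}]$, and lower-numbered levels have priority. The mean waiting time in level $k$ is (see \cite{bab,kella,wierman})
\begin{equation}\label{cobham}
E(W_k)=\frac{\bar R}{a_{k-1}a_k}.
\end{equation}
For $z\ge R/\eps$ we define
\begin{equation}\label{SK}
S_K(z)=\min_{a_1,\dots,a_{K-1}}\left[\sum_{k=1}^{K-1}\frac{R}{a_{k-1}a_k}\int_{a_k}^{a_{k-1}}\eta(u)\dd u+\frac{z}{a_{K-1}}\int_\eps^{a_{K-1}}\eta(u)\dd u\right].
\end{equation}
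Levels may be empty, so $S_K(z)$ is nonincreasing in $K$. By \eqref{cobham}, the best static policy has cost
\begin{equation}\label{statcost}
\Js_K=\frac{\bar R}{R}\,S_K(R/\eps).
\end{equation}

\subsection{A conservation law}

Fix $u\in[\eps,1)$. We call a customer \emph{urgent} if his rank exceeds $u$, and \emph{cheap} otherwise. These two groups have loads $1-u$ and $u-\eps$. Let $X$ be the unfinished urgent work in steady state, and let $V(u)$ be the mean work of the urgent customers who are waiting. The following is a standard form of work conservation, cf.\ \cite{bg,coffman}.

\begin{lemma}\label{conservation}
For every non-anticipating order of service,
\[
E(X;\text{ a cheap customer is in service})\le uE(X),\qquad E(X)\le V(u)+R,\qquad V(u)\ge\frac{1-u}{u}\bar R .
\]
The last bound is attained, for all $u$, by serving the highest rank first.
\end{lemma}

\begin{proof}
Let $R_u=\frac12\lambda E(B^2;U>u)$, so that $E(X)=V(u)+R_u$. The process $X^2$ decreases at rate $2X$ during urgent services and jumps by $2XB+B^2$ at urgent arrivals. Equating the mean rates and using PASTA gives
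\[
E(X;\text{ no urgent customer is in service})=uE(X)-R_u .
\]
During a cheap service or an intervisit period, $X$ is at least the urgent work that has arrived since that period began. Hence the left-hand side is at least $(1-u)(\bar R-R_u)$, with equality when urgent customers have priority. All claims follow.
\end{proof}

Since $\eta$ is nondecreasing, $J$ is a nonnegative mixture of the $V(u)$. With no restriction on the number of levels, the minimal cost is therefore
\begin{equation}\label{Jinf}
J_\infty=\bar R\int_\eps^1\frac{\eta(u)}{u^2}\dd u\ \ge\ \bar R\bar h .
\end{equation}
For $H=1/B$ this is the cost of SJF.

\section{The dynamic priority model}\label{dynamic}

A \emph{dynamic} policy places each arriving customer at the tail of one of $K$ levels, where he stays until he has been served. Whenever a service is to begin, the policy takes the customer at the head of any nonempty level. Both decisions may be randomised, and may use the whole history, including the pairs $(B,H)$ of all customers who have arrived. They may not use future arrivals. Let $J_K$ be the infimum of the steady-state cost over these policies.

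\subsection{Main results}

\begin{theorem}\label{main}
Let $z^*=R/\eps+I^*/2$. For every $K\ge1$,
\begin{equation}\label{mainbound}
\max\left\{J_\infty,\ \frac{E[S_K(z^*)]}{C\chi K}\right\}\ \le\ J_K\ \le\ 5J_\infty+E[S_K(z^*)],
\end{equation}
where $C$ is an absolute constant; one may take $C=7500$. More generally, for all $L\ge K$,
\begin{equation}\label{general}
E[S_L(z^*)]\le C\chi\,\frac{L}{L-K+1}\,J_K .
\end{equation}
\end{theorem}

For the $M/G/1$ queue, $S_L(z^*)$ is the static optimum. Taking $L=K$ and $L=2K$ gives the following.

\begin{corollary}\label{mg1}
In the $M/G/1$ queue, $\Js_K\le C\chi KJ_K$ and $\Js_{2K}\le2C\chi J_K$.
\end{corollary}

In a polling system the static cost \eqref{statcost} charges the intervisit time to every level, whereas $S_K(z^*)$ charges it to the last level only. The next theorem exploits this difference.

\begin{theorem}\label{long}
Let $\kappa_2=5$, and for $K\ge3$ let
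\[
\kappa_K=(K-1)^{2/(K-2)}\left(\frac{K-1}{K-2}\right)^2=1+O\!\left(\frac{\log K}{K}\right).
\]
If $E(\Ires)>0$, then for all $K\ge2$,
\[
J_K\le\kappa_KJ_\infty+\frac{R\bar h}{\eps}\le\left(\kappa_K+\frac{R}{\eps^2E(\Ires)}\right)J_\infty .
\]
\end{theorem}

\begin{remark}
In the model of \cite{bab}, with total load $\rho_{\mathit{tot}}$ and mean total switch-over time $s$, we have $E(\Ires)\ge E(I)/2=\eps s/(2(1-\rho_{\mathit{tot}}))$. If the input of $Q$ is held fixed, the term added to $\kappa_K$ thus vanishes as $\rho_{\mathit{tot}}\uparrow1$ or $s\to\infty$. The ratio $\Js_K/J_\infty$ does not change in these limits, and Section~\ref{examples} shows that it can be arbitrarily large.
\end{remark}

\subsection{A moving threshold}\label{moving}

We now prove the upper bound in \eqref{mainbound}. For $K=1$, and for the $M/G/1$ queue, it follows from \eqref{statcost}. So let $K\ge2$, consider a cycle with $I=x$, and put $z=R/\eps+x/2$.

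Insert an extra customer of rank $u$ at time $t$. Let $w(u)$ be the expectation of his waiting time integrated over all $t$ in the cycle. Under the policies below this does not depend on his service time. By \eqref{rank} and the Mecke formula for Poisson processes, the expected cost of the cycle is $\int\eta(u)w(u)\dd u$.

Let $a_1,\dots,a_{K-1}$ attain $S_K(z)$, and put
\[
a=a_{K-1},\qquad \alpha_n=\max\{2^{-n},a\},\quad n=0,1,\dots .
\]
The levels are served in strict priority order. All arrivals during the intervisit period join level $K$ and form batch $0$. The visit is divided into stages $0,1,\dots$. During stage $n$, an arrival of rank at most $\alpha_n$ is \emph{deferred}: he joins level $K$ and belongs to batch $n+1$. Any other arrival is \emph{direct}, and joins his static level in $\{1,\dots,K-1\}$. Stage $n$ ends when batch $n$ has been served and no direct customer is left. In this way the backlog stays in the last level, and is replaced by cheaper customers at each stage.

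\subsubsection*{Direct customers}

The visit is a sequence of delay busy periods of direct customers, each started by the service of a batch member. Suppose that this service has length $b$ and belongs to stage $n$. Write $R_n=\frac12\lambda E(B^2;U>\alpha_n)$. Apply \eqref{cobham} to a queue that has only the direct customers and has vacations of length $b$, and multiply by the mean cycle length $b/\alpha_n$ of that queue. This shows that the integrated waiting time in level $k$ during the delay busy period has mean at most
\[
\frac{b^2/2+R_nb/\alpha_n}{a_{k-1}a_k}.
\]
The numerator is the expected sum of $B^2/2$ over the services in that period. Over the whole visit this sum has mean $Rx/\eps$. For $u\in(a_k,a_{k-1}]$ and $k<K$, the times at which rank $u$ is direct therefore contribute at most
\begin{equation}\label{direct}
\frac x\eps\cdot\frac{R}{a_{k-1}a_k}
\end{equation}
to $w(u)$.

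\subsubsection*{Deferred customers}

Let $G_n$ be the work in batch $n$ and $T_n$ the length of stage $n$. The moments of a delay busy period and of a compound Poisson process give
\begin{align*}
\alpha_n^2E(T_n^2)&=E(G_n^2)+2R_nE(T_n),\\
E(G_{n+1}^2)&=(\alpha_n-\eps)^2E(T_n^2)+2(R-R_n)E(T_n).
\end{align*}
Moreover $E(G_0^2)+2R\sum_nE(T_n)=\rho^2x^2+2Rx/\eps\le2xz$. Telescoping yields
\begin{equation}\label{stages}
\alpha_n^2E(T_n^2)\le2xz,\qquad \sum_{n\ge0}\eps(2\alpha_n-\eps)E(T_n^2)\le2xz .
\end{equation}
A customer who is deferred $t$ time units into stage $n$ waits for the rest of that stage. He then waits for the part of batch $n+1$ ahead of him, which together with the interruptions takes a mean time $(\alpha_n-\eps)t/\alpha_{n+1}$. For $u\le\alpha_n$, stage $n$ thus contributes
\[
\frac{E(T_n^2)}2\left(1+\frac{\alpha_n-\eps}{\alpha_{n+1}}\right)
\]
to $w(u)$.

The stages with $\alpha_n=a$ concern only the ranks $u\le a$. By the second bound in \eqref{stages}, they contribute at most $xz/(\eps a)$ in total. By the first bound, a stage with $\alpha_n=2^{-n}>a$ contributes at most $3\cdot4^nxz$. Summing over $2^{-n}\ge u$ gives at most $xz(4/u^2-1)$. The intervisit period contributes $(1+\rho)x^2/2\le2xz$. These last two amounts add up to at most $5xz/u^2$.

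Together with \eqref{direct}, this bounds the expected cost of the cycle by
\[
\frac x\eps\left[S_K(z)+5\eps z\int_\eps^1\frac{\eta(u)}{u^2}\dd u\right].
\]
Average over $I$ and divide by $E(I)/\eps$. Since $\eps E(z^*)=\bar R$, we obtain the upper bound in \eqref{mainbound}. \qed

\subsection{Rotating levels}

Next we prove Theorem~\ref{long}. Its second inequality follows from \eqref{Jinf}. For $K=2$ the first follows from Section~\ref{moving}, because the choice $a_1=\eps$ gives $S_2(z)\le R\bar h/\eps$.

For $K\ge3$ we reuse levels cyclically, as in rotating priority queues and calendar queues \cite{liebeherr,sharma}. Put
\[
p=K-2,\qquad \beta=(p+1)^{1/p},\qquad \alpha_n=\max\{\beta^{-n},\eps\},\qquad j(u)=\min\{n:\alpha_n<u\}.
\]
Stage $0$ is now the intervisit period, of length $x$. A customer of rank $u$ who arrives in stage $n$ is direct if $u>\alpha_n$, and otherwise joins batch $\min\{j(u),n+p\}$. The direct customers share one level, which has priority. Stage $n\ge1$ serves batch $n$, and ends when this batch and the direct level are both empty. During stage $n$ only the batches $n,\dots,n+p$ can be nonempty, so $K$ levels suffice.

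Let $t_n$ be the end of stage $n$, measured from the start of the cycle, with $t_n=0$ for $n<0$. By time $t_n$ the server has served precisely the arrivals up to $t_{n-p}$ and the later arrivals of rank above $\alpha_n$. Hence
\[
t_n-x=\rho t_{n-p}+(1-\alpha_n)(t_n-t_{n-p})+M_n,
\]
where $M_n$ is the compensated work of these arrivals. By optional stopping, $E(M_n)=0$ and $E(M_n^2)\le2RE(t_n)\le2Rx/\eps$. It follows that $0\le\alpha_n(t_n-t_{n-p})\le x+M_n$, and that $E[(x+M_n)^2]\le2xz$. Minkowski's inequality now gives
\[
\sqrt{E(t_n^2)}\le\frac{\beta^n}{1-\beta^{-p}}\sqrt{2xz}.
\]

An extra customer of rank $u$ who joins a batch starts service no later than the time $t_{j(u)}$ of the system without him. Since $\beta^{j(u)}\le\beta/u$, such arrival times contribute at most
\[
\tfrac12E\big(t_{j(u)}^2\big)\le\frac{\beta^2}{(1-\beta^{-p})^2}\,\frac{xz}{u^2}=\kappa_K\frac{xz}{u^2}
\]
to $w(u)$. The argument for \eqref{direct}, with a single direct level, bounds the remaining contribution by $Rx/\eps^2$. Averaging over $I$ as before completes the proof. \qed

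\section{A lower bound for all dynamic policies}\label{lower}

It remains to prove \eqref{general}. The idea is to read a static policy off a snapshot of the dynamic system. We first show that urgent work cannot be confined to levels of small content without being paid for. The contents of the $K$ levels at a random time then define $K$ intervals of ranks whose static cost is controlled by the dynamic cost. These intervals miss each rank with small probability, and a convexity argument repairs the gaps.

It suffices to treat constant intervisit times. Indeed, condition on $I=x$, on the past, and on the input of the other queues. Within the cycle the policy is then a randomised dynamic policy for intervisit time $x$, and independent repetitions of this cycle form a regenerative system. The original cost is the average of the costs of these systems, with weights proportional to $x$.

So fix $x\ge0$, where $x=0$ denotes the $M/G/1$ queue, and put $z=R/\eps+x/2$. Fix a stationary dynamic policy with $K$ levels and cost $J$. We choose the unit of time so that $m_B=1$. Then
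\begin{equation}\label{Rbounds}
\rho/4\le R\le\chi/2 .
\end{equation}

\subsection{Overflow of urgent work}

Fix $u$, and let $X_q$ and $Y_q$ be the unfinished urgent and cheap work in level $q$. A customer in service is counted in his level. For $y>0$ put
\[
X^{(y)}=\sum_{q:\,Y_q<y}X_q .
\]
Urgent work can be diverted from $X^{(y)}$ in two ways. An urgent arrival may join a level with $Y_q\ge y$, or a cheap arrival may lift $Y_q$ from below $y$ to at least $y$. Let $F(y)$ be the mean amount of work so diverted per unit of time.

\begin{lemma}\label{overflow}
If $\eps\le u\le1/4$, then for all $b\ge1$ and $y>0$,
\[
\int_0^\infty F(y')\dd y'\le2uE(X),\qquad P(X^{(y)}<b)\le16b\,\big(u+F(y)\big).
\]
\end{lemma}

\begin{proof}
An urgent arrival of size $B$ at level $q$ contributes $BY_q$ to the integral. Because the level is FCFS, he is present during the service of all this cheap work. The mean rate of these contributions is thus at most $E(X;\text{ a cheap customer is in service})$, which is at most $uE(X)$ by Lemma~\ref{conservation}. A cheap arrival contributes $BX_q\le BX$. By PASTA, these contributions have rate at most $(u-\eps)E(X)$. This proves the first bound.

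For the second, let $g(t)=\int_0^t\min\{1,s/(2b)\}\dd s$. The process $X^{(y)}$ decreases through service at rate at most one. When some $Y_q$ falls below $y$, it can only jump upwards. Diversions cost $g(X^{(y)})$ at most $F(y)$ per unit of time, since $0\le g'\le1$. Stationarity and PASTA therefore give
\[
\lambda E\big[g(X^{(y)}+B)-g(X^{(y)});\,U>u\big]\le E\big[g'(X^{(y)})\big]+F(y).
\]
Subtracting $(1-u)E[g'(X^{(y)})]$ from both sides, we find
\[
\lambda E\big[g(X^{(y)}+B)-g(X^{(y)})-Bg'(X^{(y)});\,U>u\big]\le u+F(y).
\]
The integrand is nonnegative by convexity. If $X^{(y)}<b$ and $B\ge1$, it is at least
\[
\int_0^B\frac{\min\{1,s\}}{2b}\dd s\ge\frac B{4b}.
\]
Finally, $\lambda E(B;B\ge1,U>u)\ge\rho/2-(u-\eps)\ge1/4$.
\end{proof}

At each time, sort the levels by their total content $X_q+Y_q$. Let $N_k$ be the combined content of the $k$ smallest levels, so that $N_0=0$ and $N_K$ is the workload of $Q$. Let $k(b)$ be the smallest $k$ with $N_k\ge b$, and put $k(b)=K$ if there is none.

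\begin{lemma}\label{snapshot}
Let $\eps\le u\le\delta\le1/256$ and $b=\delta/u$. There is an event $\mathcal A_u$ with
\[
P(\mathcal A_u)\ge1-32\delta,\qquad E\big(N_{k(b)};\,\mathcal A_u\big)\le2V(u).
\]
\end{lemma}

\begin{proof}
Write $k=k(b)$ and $D=(N_k-N_{k-1}-X)^+$. Every level other than the $k-1$ smallest contains at least $D$ cheap work. Hence $0<y\le D$ implies $X^{(y)}\le N_{k-1}<b$. By Lemma~\ref{overflow},
\[
P(D\ge y)\le16\delta+16\delta F(y)/u .
\]
Let $d=\inf\{y\ge0:P(D>y)\le32\delta\}$ and $\mathcal A_u=\{D\le d\}$. Then $P(\mathcal A_u)\ge1-32\delta$. For $0<y<d$ we have $P(D\ge y)>32\delta$, and consequently $P(D\ge y)\le32\delta F(y)/u$. Integration gives $E(D;\mathcal A_u)\le64\delta E(X)$.

Since $N_k\le b+X+D$, it follows that $E(N_k;\mathcal A_u)\le b+\frac54E(X)$. Lemma~\ref{conservation} and \eqref{Rbounds} give $b\le V(u)/60$ and $E(X)\le\frac{256}{255}V(u)$, which proves the claim.
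\end{proof}

We also need to know that the workload is rarely small. For $b\ge1$ and $\eps\le1/5$,
\begin{equation}\label{smallball}
P(N_K<b)\le b\min\{16\eps,\ 5/x\}.
\end{equation}
The first bound is Lemma~\ref{overflow} with $u=\eps$, in which case $F=0$. For the second we use the work decomposition of \cite{bg}: the workload is distributed as the independent sum of the $M/G/1$ workload and the work present at a uniformly chosen epoch of an intervisit period. So $P(N_K<b)$ is at most $1/x$ times the mean time until work $b$ has arrived. Counting only customers with $B\le1$, Wald's identity bounds this time by $2(b+1)/\rho\le5b$.

\subsection{A covering problem}

Let $h_0\ge\dots\ge h_{m+1}\ge0$ and $0\le w_0\le\dots\le w_{m+1}$. Give the integer interval $[i,j]$ the price $h_iw_j$. Let $P_L$ be the least total price of a cover of $\{0,\dots,m+1\}$ by at most $L$ intervals. Shrinking an interval does not raise its price, so this minimum is attained by a partition.

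\begin{lemma}\label{cover}
Let $L\ge K$. Suppose that a random family of at most $K$ intervals misses each point with probability at most $\delta'=(L-K+1)/(4L)$. Then its expected price is at least $P_L/2$.
\end{lemma}

\begin{proof}
The sequence $P_k$ is convex. This is a known consequence of the Monge property \cite{aggarwal}, and the argument is short. Pool optimal partitions for $P_{k-1}$ and $P_{k+1}$, sort their left endpoints and their right endpoints, and pair these in order. By the rearrangement inequality the total price does not increase. Each point still lies in exactly two intervals, and these are consecutive in the order. The odd-numbered and the even-numbered intervals therefore form two covers, each with at most $k$ members. Hence $2P_k\le P_{k-1}+P_{k+1}$.

Let $\mu=P_L-P_{L+1}\in[0,P_L]$, and add $\mu$ to the price of every interval. Let $\phi_j$ be the least total of these increased prices over the partitions of $\{0,\dots,j\}$, with $\phi_{-1}=0$. Then $\phi_j$ is nondecreasing, and
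\[
\phi_j-\phi_{i-1}\le h_iw_j+\mu,\qquad \phi_{m+1}\ge\min_k(P_k+\mu k)=P_L+\mu L,
\]
where the last equality follows from convexity. Give point $j$ the mass $\phi_j-\phi_{j-1}$. The mass covered by the random family is at most its price plus $\mu K$, and has mean at least $(1-\delta')\phi_{m+1}$. The expected price is thus at least
\[
(1-\delta')P_L+\mu\left(L-K-\frac{L-K+1}4\right)\ge\frac34P_L-\frac\mu4\ge\frac12P_L .\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound}

Let $\delta=(L-K+1)/(256L)$. We show that
\begin{equation}\label{goal}
S_L(z)\le29\chi J/\delta,
\end{equation}
which gives \eqref{general}. If $\eps\ge\delta$, then $S_L(z)\le z\bar h=\bar R\bar h/\eps\le J/\delta$ by \eqref{Jinf}, and we are done. So let $\eps<\delta$. By \eqref{Rbounds} we then have $R>0.249$.

We may assume that $\eta$ is bounded away from zero. Otherwise add a constant to it and let that constant tend to zero; this is harmless because the mean workload is finite. On $(\eps,\delta]$ we have $\eta\le2\bar h$, by monotonicity. There are therefore finitely many points $\delta=v_0>v_1>\dots>v_m=\eps$, and powers of two $h_1>\dots>h_m$, such that
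\[
h_j/2<\eta(u)\le h_j\qquad\text{for }v_j<u<v_{j-1}.
\]
A customer of rank $U$ has $\sum_{j\ge1:\,v_j<U}h_j\le4\eta(U)$. Hence
\begin{equation}\label{dyadic}
\sum_{j=1}^mh_jV(v_j)\le4J .
\end{equation}

Complete the data of the covering problem by setting
\[
h_0=4\bar h,\qquad h_{m+1}=0,\qquad w_j=R/v_j\quad(0\le j\le m),\qquad w_{m+1}=z .
\]
Put $v_{-1}=1$ and $v_{m+1}=\eps$, and associate with the interval $[i,j]$ the level that contains the ranks $(v_j,v_{i-1}]$. The interval that contains $m+1$ becomes the last level. Each term in \eqref{SK} is then at most the price of the corresponding interval, so $S_L(z)\le P_L$.

We now build a random family from the state of the dynamic system. For $1\le j\le m+1$ let $b_j=\delta w_j/R$, and give point $j$ the label $k(b_j)$. Call $j$ \emph{good} if $N_K\ge b_{m+1}$ and, in case $j\le m$, the event $\mathcal A_{v_j}$ occurs. Point $0$ is always good and has label $1$. By \eqref{smallball},
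\[
P(N_K<b_{m+1})\le\delta\left(16+\frac5{2R}\right)\le32\delta .
\]
So each point fails to be good with probability at most $64\delta=\delta'$. For each label that is carried by a good point, take the smallest interval that contains all good points with this label. Lemma~\ref{cover} applies to this family.

Consider its interval $[i,j]$ with label $k$. If $j\ge1$, then $b_j\le N_k$, so $w_j\le RN_k/\delta$. If $j=0$, then $w_j=R/\delta$. The left endpoint $i$ is good and also has label $k$. By Lemma~\ref{snapshot}, the expected price of the family is therefore at most
\[
\frac R\delta\left[4\bar h\big(1+E(N_1)\big)+2\sum_{i=1}^mh_iV(v_i)\right].
\]
Every arriving customer waits at least $N_1$, whichever level he joins, so $\bar hE(N_1)\le J$ by PASTA. Furthermore $4\bar h\le4J/R\le17J$ by \eqref{Jinf}. With \eqref{dyadic}, the expression in square brackets is at most $29J$. We conclude that
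\[
S_L(z)\le P_L\le58RJ/\delta\le29\chi J/\delta .
\]
This proves \eqref{goal}, and completes the proof of Theorem~\ref{main}. \qed

\begin{remark}
For $x=0$ the proof never uses that the server works whenever it can. The bound $S_L(R/\eps)\le C\chi LJ/(L-K+1)$ thus holds for every stationary, non-anticipating and nonpreemptive policy with finite mean workload, with arbitrary idling. In particular it applies to a whole polling system with $K$ FCFS lines in total, whatever the switch-over times and however customers and server are routed.
\end{remark}

\section{The largest gain in the $M/G/1$ queue}\label{sharp}

The factor $K$ in Corollary~\ref{mg1} is needed. With $K+1$ classes and $K$ levels, two classes have to share a level. A dynamic policy can choose a pair for which sharing happens to be cheap at that moment. The choice is made by the classical stopping rule for the Cayley--Moser problem \cite{moser}.

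\begin{theorem}
For each $K\ge2$, the supremum of $\Js_K/J_K$ over $M/D/1$ queues with $K+1$ cost rates is at least $(K+1)/2$.
\end{theorem}

\begin{proof}
Let $B=1$, let $\beta$ be a large integer, and put $v_j=\beta^{-j}$ and $\eps=v_{K+1}$. Class $j$, for $1\le j\le K+1$, consists of the ranks $(v_j,v_{j-1}]$ and has $H=v_j$. All limits are taken as $\beta\to\infty$ with $K$ fixed. In particular $R\to1/2$.

\emph{Static policies.} While $a_k$ moves within a class and between its neighbours, the static cost is affine in $1/a_k$. Without increasing the cost we can thus move $a_k$ to a class boundary, or onto a neighbour, in which case a level disappears. Hence some optimal policy splits no class. One of its levels contains at least two classes. If $j$ is the first of them, \eqref{cobham} gives
\begin{equation}\label{statlow}
\Js_K\ge\frac{Rv_j(v_{j-1}-v_j)}{v_{j-1}v_{j+1}}=R(\beta-1).
\end{equation}

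\emph{A dynamic policy.} Let $Z_j(t)$ be the stationary workload of an auxiliary $M/D/1$ queue fed by the arrivals of classes $1,\dots,j$, and put $\xi_j=2v_jZ_j$. These processes can be computed from the history. For $2\le j\le K+1$ let $\tau_j=\beta^{2j-1/2}$. Take $\varphi$ uniform on $[0,\tau_{K+1})$, and let $s_j(t)$ be the last point of $\varphi+\tau_j\mathbb Z$ that is not after $t$. These grids are nested. Define $c_1=\infty$ and $c_j=1-\ee^{-c_{j-1}}$, and let
\[
j^*(t)=\max\big\{j\in\{2,\dots,K+1\}:\ \xi_j(s_j(t))\le c_{j-1}\big\}.
\]
A class $i$ customer who arrives at time $t$ joins level $i$ if $i<j^*(t)$, and level $i-1$ otherwise. The levels are served in strict priority order. We observe the system at time $0$ and write $s_j=s_j(0)$ and $j^*=j^*(0)$.

By the Pollaczek--Khinchine formula, each $\xi_j$ is bounded in $L^2$ and converges in distribution to a unit exponential variable. The age of the current busy period of $Z_j$ is $O_P(\beta^{2j})$, while $s_j-s_{j+1}$ is of order $\beta^{2j+3/2}$. For $j\le K$, with probability tending to one, $Z_j(s_j)$ therefore equals the workload of a queue started empty at $s_{j+1}$. So the variables $\xi_j(s_j)$ are asymptotically independent. In time $\tau_j$ the workload $Z_j$ changes by $O_P(\sqrt{\tau_j}+v_j\tau_j)=o_P(\beta^j)$, so $\xi_j(0)-\xi_j(s_j)\to0$ in probability. For a unit exponential $\xi$ we have $E(\min\{\xi,c_{j-1}\})=c_j$. By induction,
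\begin{equation}\label{stop}
E\big(\xi_{j^*}(0)\big)\to c_{K+1}\le\frac2{K+1}.
\end{equation}
The inequality follows from $c_2=1$ and $1-\ee^{-c}\le2c/(2+c)$.

Let $X_i$ be the unfinished work of classes $1,\dots,i$ at time $0$, where $i\le K$. It lies in levels $1,\dots,i$. These levels receive only classes $1,\dots,i+1$ and have nonpreemptive priority over the others. Their content at any time $t$ is thus at most $Z_{i+1}(t)+1$. In particular,
\begin{equation}\label{always}
X_i\le Z_{i+1}(0)+1 .
\end{equation}

Now suppose that $j^*\ne i+1$, and write $s=s_{i+1}$. Throughout $[s,0]$ we have either $j^*(\cdot)\le i$ or $j^*(\cdot)>i+1$. Mark the customers who are in levels $1,\dots,i$ at time $s$, and the later arrivals of classes $1,\dots,i$. In both cases the marked customers have nonpreemptive priority over all unmarked ones during $[s,0]$. If $A$ is the work of classes $1,\dots,i$ that arrives in $(s,0]$, it follows that
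\[
X_i\le1+\max\big\{Z_i(0),\ Z_{i+1}(s)+1+A-|s|\big\}.
\]
Here $|s|$ is uniform on $(0,\tau_{i+1})$. Given $s$, the variable $A-|s|$ has mean $-v_i|s|$, which is of order $\beta^{i+3/2}$, and standard deviation $O(\beta^{i+3/4})$. Since $Z_{i+1}(s)=O_P(\beta^{i+1})$, the second term in the maximum is negative with probability tending to one. The first is $O_P(\beta^i)$.

Combining the two cases,
\[
2v_{i+1}X_i\le\xi_{i+1}(0)\mathbf 1\{j^*=i+1\}+o_P(1),
\]
and \eqref{always} provides uniform integrability. Class $K+1$ costs $O(1)$. By \eqref{stop},
\[
J_K\le\sum_{i=1}^Kv_iE(X_i)+O(1)\le\frac\beta2\left(\frac2{K+1}+o(1)\right).
\]
Comparison with \eqref{statlow} proves the theorem.
\end{proof}

\section{Examples}\label{examples}

\subsection{Overall mean waiting time}

We return to the criterion of the numerical example in \cite{bab}, so $H=1/B$. Consider an $M/G/1$ queue with $P(B>y)=y^{-\nu}$ for $y\ge1$, where $\nu>2$. Then $\eta(u)=((u-\eps)/\rho)^\gamma$ with $\gamma=1/(\nu-1)$. By \eqref{Jinf}, the mean waiting time under SJF is of order $(1-\rho)^{-(1-\gamma)}$ as $\rho\uparrow1$.

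\begin{corollary}
Fix $\nu>2$ and $K$. As $\rho\uparrow1$, the least mean waiting time in this queue over all dynamic policies with $K$ levels is of exact order $(1-\rho)^{-\theta_K}$, where
\[
\theta_K=\frac{1-\gamma}{1-\gamma^K}.
\]
\end{corollary}

\begin{proof}
By Corollary~\ref{mg1} it suffices to consider static policies. Let $x_0=1$ and $x_k=\eps^{\theta_K}x_{k-1}^\gamma$. Then $x_K=\eps$ and $x_{k-1}/x_k\to\infty$. The choice $a_k=x_k$ makes every term of $S_K(R/\eps)$ of order at most $\eps^{-\theta_K}$. For arbitrary thresholds, take the first $k\ge1$ with $a_k\le x_k$. Then $a_{k-1}\ge x_{k-1}$, and the $k$th term is at least a constant times $a_{k-1}^\gamma/a_k\ge\eps^{-\theta_K}$.
\end{proof}

No finite number of levels, however used, attains the growth rate of SJF in this queue. Table~\ref{tab} shows how quickly the exponents approach it.

\begin{table}[h]
\centering
\begin{tabular}{c|ccccc}
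 & $K=1$ & $K=2$ & $K=3$ & $K=4$ & SJF\\\hline
$\nu=5/2$ & $1$ & $3/5$ & $9/19$ & $27/65$ & $1/3$\\
$\nu=3$ & $1$ & $2/3$ & $4/7$ & $8/15$ & $1/2$\\
$\nu=4$ & $1$ & $3/4$ & $9/13$ & $27/40$ & $2/3$
\end{tabular}
\caption{The optimal heavy-traffic exponent $\theta_K$ for Pareto service times.\label{tab}}
\end{table}

\subsection{The number of levels required}

Let $H$ be uniform on $(\eps,1)$ and independent of $B$, so that $\eta(u)=u$. Write $\Lambda=\log(1/\eps)$. The $k$th term of $S_K(R/\eps)$ equals $R\sinh(\log(a_{k-1}/a_k))$. By convexity, geometric thresholds are optimal. Since $J_\infty=\bar R\Lambda$, we obtain
\begin{equation}\label{sinh}
\frac{\Js_K}{J_\infty}=\frac{\sinh(\Lambda/K)}{\Lambda/K}
\end{equation}
for every intervisit time distribution.

In the $M/G/1$ queue, Corollary~\ref{mg1} now gives
\[
\frac{J_K}{J_\infty}\ge\frac1{2C\chi}\cdot\frac{\sinh(\Lambda/(2K))}{\Lambda/(2K)} .
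\]
For a fixed service time distribution, every dynamic policy thus needs of order $\log(1/(1-\rho))$ levels to stay within a constant factor of the optimum as $\rho\uparrow1$. That number also suffices for every cost distribution, because by \eqref{cobham} and \eqref{Jinf} the thresholds $a_k=\eps^{k/K}$ lose at most a factor $\eps^{-1/K}$.

Now place the same queue in a polling system with $E(\Ires)\ge R/\eps^2$. Static policies still obey \eqref{sinh}, which is unbounded as $\rho\uparrow1$ for every fixed $K$. By Theorem~\ref{long}, two dynamic levels are within a factor $6$ of the optimum.

\end{document}
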